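# HOW LONG CAN SHARED RISK SUCCEED? SHARP HORIZONS AND A NONCOMPUTABLE THRESHOLD FOR SEQUENTIAL SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent two-stage example shows that a state-dependent mixture of five conditional value at risk (CVaR) functionals can implement an optimal policy that no time-only mixture implements. We determine how late such a separation can first appear. We consider finite stationary MDPs with rewards in $[-1,1]$, a fixed discount $\gamma<1$ and a stationary target policy. If all time-only mixtures fail by more than $\varepsilon$ at some horizon, they already fail at a horizon of size $\exp\big((2+o(1))\log^2(1/\varepsilon)/\log(1/\gamma)\big)$. Models with growing state spaces attain this bound, including the constant 2. The same expression gives the worst-case period needed by a time-only schedule when margin $\varepsilon$ is attainable. Both lower bounds hold against all monotone, translation-equivariant, law-invariant functionals. Without a margin, no computable horizon bound exists. For rational $\gamma$, we construct one finite MDP with a single reward parameter $q$ in which a fixed state-only map always implements the optimal policy. Time-only mixtures do so at every horizon exactly when $q\le q^*$, and $q^*$ is noncomputable. Below this threshold two risk functionals suffice, but no eventually periodic time-only mixture works at infinite horizon.

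## 1 INTRODUCTION AND POSITIONING

If a shared risk preference has supported the right decisions over many stages, will it continue to do so? Anonymous (2027) studies agents that rank actions by a nested *inner* risk valuation and are judged by a separate *outer* objective. That paper constructs a stationary MDP whose outer-optimal policy is implemented by a state-dependent risk map and by no time-only map. Its obstruction has two stages and a short certificate. A further study there tries to classify instances by certificates and explicit time-only witnesses, and leaves about half unresolved.

Three improvements suggest themselves. Obstructions might always appear within a few discounting time scales. Stationary state dependence might make time dependence unnecessary whenever the model and target are stationary. Better certificates and witnesses might classify every stationary model across all horizons. We show that all three fail, and we measure the first two failures sharply.

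Our contributions, for a fixed discount and bounded rewards, are:

- **A sharp horizon for separation.** In the five-base CVaR family, an obstruction of size $\varepsilon$ can stay hidden for quasi-polynomially many stages in $1/\varepsilon$, and no longer. We identify the leading constant in the exponent.
- **A reverse separation with a sharp period.** Some stationary targets have a time-only implementation, yet every periodic implementation needs a period of that same size. This remains true if each state may choose its own functionals from outside the CVaR family.
- **A noncomputable boundary.** In one finite model with rational discount, the reward level at which five-base sharing stops being sufficient at all horizons is noncomputable. Every sound, mechanically checkable system of certificates leaves an interval of instances unresolved.

### 1.1 Positioning in the literature

**Nested risk and implementation.** We use spectral functionals (Acerbi, 2002) within Markov risk recursions (Ruszczyński, 2010). The closest work is Anonymous (2027), from which we take the family, outer objective, sharing classes and margin. Shapiro & Li (2026) make a given undominated policy time consistent at a finite horizon, using policy-dependent conditional risk measures that are not law invariant. Neither work studies how implementability changes with the horizon, and we know of no earlier bound on the horizons or periods considered here. Periodic *policies* improve approximate dynamic programming (Scherrer & Lesner, 2012). Here the policy is stationary and only its valuation varies.

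**Undecidability in control.** Akshay et al. (2018) show that a distributional safety problem is tractable with state-dependent actions and undecidable with shared actions. Their reduction is undiscounted and uses a safe set with both open and closed faces. Our constraints are closed and our recursion is a contraction. Fijalkow et al. (2019) prove undecidability of linear reachability with nonconvex controls, and Boker et al. (2015) study whether a discounted sum can equal a target. Those problems have a distinguished starting point. Implementation imposes identical constraints at every stage, so a reduction must create its own starting points.

**Tools.** Our upper bound is a pumping argument. The lower bound uses a weighted analogue of robust positioning sequences, for which the local lemma is a known existence tool (Berkowitz & Kopparty, 2016). The threshold construction uses noncomputable tilings (Hanf, 1974; Myers, 1974), Toeplitz sequences (Jacobs & Keane, 1969), and the idea of forcing a hierarchy before computing on it (Robinson, 1971). Expressing lexicographic order through geometric sums (Parry, 1960) and enforcing integrality by a penalty (Raghavachari, 1969) are also classical.

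## 2 TIME-DEPENDENT RISK OVER LONG HORIZONS

### 2.1 Valuation, sharing and horizons

Fix $\gamma\in(0,1)$. A *model* is a finite MDP with a stationary, finitely supported reward–successor law, rewards in $[-1,1]$ and a uniform initial state. For $\alpha=(1/8,1/4,1/2,3/4,1)$ and a *spectrum* $\lambda$ in the simplex $\Delta^4$, put

$$C_\alpha(Y)=\frac1\alpha\int_0^\alpha F_Y^{-1}(v)\,dv,\qquad \rho_\lambda(Y)=\sum_{j=1}^5\lambda(j)\,C_{\alpha_j}(Y).$$

The vertices $e_3$ and $e_5$ give $C_{1/2}$ and the expectation.

A *map* assigns a functional $\rho_{t,s}$ from this family to each stage and state. It is *time-only* if it ignores $s$, and *state-only*, or stationary, if it ignores $t$. An *unrestricted* map may use any law-invariant, monotone, translation-equivariant functionals, normalized by $\rho(0)=0$. All these functionals are 1-Lipschitz in the supremum norm.

For a stationary deterministic target $\pi$ and a horizon $H\le\infty$, set $V_t=0$ for $t\ge H$ and otherwise

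$$Q_t(s,a)=\rho_{t,s}\big(R+\gamma V_{t+1}(S')\mid s,a\big),\qquad V_t(s)=Q_t(s,\pi(s)).$$

For $H=\infty$ take the unique bounded solution, which is the limit of the finite-horizon values. A *gap* is a difference $Q_t(s,\pi(s))-Q_t(s,a)$ with $a\ne\pi(s)$. The *margin* $m_H$ is the infimum of all gaps. The map *implements* $\pi$ if all gaps are nonnegative, and does so *strictly* if all are positive.

The outer objective is
$$J(\pi)=\mathbb E_\pi\sum_{t<H}\gamma^t\big(R_t-5\cdot\mathbf 1\{R_t<0\}\big).$$
Call a model *regular* if it has two actions per state and a stationary policy $\pi^*$ that, for every $H\le\infty$, uniquely maximizes $J$ among deterministic Markov policies and reaches every state at every stage with positive probability. In a regular model the target is always $\pi^*$.

### 2.2 The horizon of separation

Write $L=\log(1/\varepsilon)$ and $g=\log(1/\gamma)$. Implied constants depend only on $\gamma$.

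**Theorem 1 (Sharp horizon and period).** *For all sufficiently small $\varepsilon>0$ there are integers $K=O(L)$, $T$ and $P$, with $T$ and $P$ both of size*

$$\exp\big(2L^2/g+O(L\log L)\big),\tag{1}$$

*such that the following hold.*

1. Upper bound: *in any model with any stationary target, suppose a time-only map has margin $\mu$ at a horizon $H\ge T$. Then a time-only map of period at most $T$ has $m_\infty\ge\mu-\varepsilon$. If $H$ is finite, every finite horizon also admits a time-only map with margin at least $\mu-\varepsilon$.*
2. Late separation: *in some regular model, one state-only map has $m_H\ge\varepsilon$ for every $H$. A time-only map has $m_H\ge\varepsilon$ for every $H\le P+K$. For $H>P+K$, every unrestricted time-only map has $m_H<-\varepsilon$.*
3. Reverse separation: *in some regular model, one time-only map has $m_H\ge\varepsilon$ for every $H$. Every eventually periodic unrestricted map with $m_\infty\ge-\varepsilon$ has period divisible by $P$, even if it depends on the state. Every unrestricted state-only map has $m_H<-\varepsilon$ for $H\ge K+3$.*

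Appendix B gives the proof. By part 1, if all time-only maps have margin below $-\varepsilon$ at some horizon, none implements the target at horizon $T$. Part 2 matches this bound. Likewise, part 1 with $\varepsilon/2$ turns an infinite schedule of margin $\varepsilon$ into a periodic schedule of margin $\varepsilon/2$ and period at most (1). Part 3 matches that bound.

**Mechanism.** A decision detects the spectrum used $k$ stages later to precision about $\varepsilon\gamma^{-k}$. Spectra have four degrees of freedom, so the logarithm of the number of distinguishable futures is about

$$4\sum_{k\le L/g}(L-kg)\approx 2L^2/g.$$

A longer schedule must nearly repeat a future, and can then be closed into a loop. For the lower bounds, we build states whose target action forbids a chosen future. The futures left available form one long path or one long cycle, which every implementing map must follow.

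### 2.3 A noncomputable threshold

A real number is *computable* if an algorithm approximates it to any requested accuracy.

**Theorem 2 (Noncomputable boundary of sharing).** *Let $\gamma$ be rational. There are regular models $M_q$, $q\in[0,1]$, obtained from one rational model by adding $q/64$ to some rewards at a single state, together with $\delta>0$ and a noncomputable $q^*\in(0,1)$, such that:*

1. State-only implementation: *one state-only map has $m_H\ge\delta$ for all $q$ and $H$.*
2. Aperiodic implementation: *for $q\le q^*$, one time-only map with values in $\{e_3,(e_3+e_5)/2\}$ strictly implements $\pi^*$ at every $H\le\infty$. No eventually periodic time-only map implements it at $H=\infty$.*
3. Time-only obstruction: *for each $q>q^*$ there are $\varepsilon>0$ and a finite $H_0$ such that every time-only map has $m_H<-\varepsilon$ for all $H\ge H_0$.*

Appendix C gives the proof. At infinite horizon the positive gaps in part 2 have infimum zero, as Theorem 1 requires.

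**Mechanism.** Action comparisons can impose linear inequalities on discounted sums of future risk weights. We choose inequalities that force the schedule to record the last nonzero digits of a counter in bases 7 and 11. When the counter is divisible by high powers of both primes, the inequalities are nearly tight. In the limit, they force the symbols at lags $7^i11^j$ to form a tiling. The largest admissible $q$ encodes a tiling that no algorithm produces.

**Corollary 1 (Incomplete certificates).** *Consider $M_q$ with rational $q$. No algorithm decides whether time-only maps suffice at every finite horizon, and no computable function of $q$ bounds the first obstructed horizon when one exists. Any sound certificate system for sufficiency at all finite horizons, with algorithmic verification, misses every rational in some interval $(q_0,q^*)$.*

*Proof.* At a fixed finite horizon, implementability is a sentence over the real field and is decidable (Tarski, 1951). Hence the rationals in $(q^*,1]$ can be enumerated. If the certified rationals had supremum $q^*$, the two enumerations would compute $q^*$. This proves the last claim. A decision procedure would certify all rationals in $[0,q^*)$, and a computable horizon bound would give a decision procedure. □

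## 3 DISCUSSION AND CONCLUSION

Discounting limits how far ahead one decision looks, but neighboring decisions constrain overlapping parts of the risk schedule. Their requirements can therefore remain consistent far beyond the discounting time scale. Theorem 1 determines how far, and Theorem 2 shows that a positive tolerance is essential.

These are worst-case results about implementation, and they give no lower bound on outer regret. The models in Theorem 1 have $\exp(O(L^2))$ states; the fewest states needed to attain (1) is open. The model in Theorem 2 is fixed but large, and its obstruction concerns the five-base family. The unresolved two-stage instances of Anonymous (2027) are decidable. Corollary 1 concerns certificates that cover all horizons.

## REFERENCES

C. Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26, 2002.

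S. Akshay, B. Genest, and N. Vyas. Distribution-based objectives for Markov decision processes. *LICS*, 2018.

N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

Anonymous. Learning how to be risk-sensitive: State-dependent risk functionals for reinforcement learning. Submission to *ICLR*, 2027.

R. Berkowitz and S. Kopparty. Robust positioning patterns. *SODA*, 2016.

U. Boker, T. Henzinger, and J. Otop. The target discounted-sum problem. *LICS*, 2015.

N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of reachability in linear time-invariant systems. *HSCC*, 2019.

W. Hanf. Nonrecursive tilings of the plane. I. *Journal of Symbolic Logic*, 39, 1974.

K. Jacobs and M. Keane. 0-1-sequences of Toeplitz type. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 13, 1969.

D. Myers. Nonrecursive tilings of the plane. II. *Journal of Symbolic Logic*, 39, 1974.

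W. Parry. On the β-expansions of real numbers. *Acta Math. Acad. Sci. Hungar.*, 11, 1960.

M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. *Operations Research*, 17, 1969.

R. Robinson. Undecidability and nonperiodicity for tilings of the plane. *Inventiones Mathematicae*, 12, 1971.

A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125, 2010.

B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.

A. Shapiro and Y. Li. Statistical robustness and time consistency in risk averse optimization. arXiv:2611.23640, 2026.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## A COMMON CONSTRUCTION

### A.1 A reward lottery with sixteen slots

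Put $\sigma=1/64$. Let the *slot* $U$ be uniform on $\{1,\dots,16\}$. Set $n_j=(j-1)/16$ for $j\le8$ and $n_j=(j-2)/16$ for $j\ge9$. Thus $n_8=n_9$, and other consecutive values differ by $1/16$.

We have $\rho_\lambda(Y)=\int_0^1\phi(v)F_Y^{-1}(v)\,dv$, where $\phi(v)=\sum_i\lambda(i)\mathbf 1\{v\le\alpha_i\}/\alpha_i$. Let $w_j$ be the integral of $\phi$ over $((j-1)/16,j/16]$. Then

$$w_{2i-1}=w_{2i},\qquad w_8-w_9=\lambda(3)/8,\qquad w_{16}=\lambda(5)/16.$$

In particular, the slots $\mathcal J=\{2,4,6,7,10,12,14,16\}$ have total weight $1/2$ for every $\lambda$.

**Lemma 1 (Slot identity).** *Let $D_1,\dots,D_{16}$ be independent of $U$, with $|D_j|\le2\sigma$. Suppose $D_8$ and $D_9$ have the same law and $\Pr(D_8=0)\ge1/2$. Then*

$$\rho_\lambda(n_U+D_U)=\rho_\lambda(n_U)+\sum_jw_j\,\mathbb ED_j-\frac{\lambda(3)}8\,\mathbb E|D_8|.$$

*Proof.* The perturbations preserve the weak order of distinct values $n_j$. Each slot $j\ne8,9$ therefore occupies its own quantile interval, on which $\phi$ is constant, and contributes $w_j(n_j+\mathbb ED_j)$. The intervals of slots 8 and 9 receive the lower and upper halves of the law of $n_8+D_8$. Since zero is a median of $D_8$, these halves have means $n_8+\mathbb ED_8\mp\mathbb E|D_8|$. Weighting them by $w_8$ and $w_9$ gives the formula. □

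Consequently, if $|D|\le2\sigma$ and $\Pr(D=0)\ge1/2$, then

$$\rho_\lambda\big(n_U+D\mathbf 1\{U\in\{7,10\}\}\big)-\rho_\lambda\big(n_U+D\mathbf 1\{U\in\{8,9\}\}\big)=\frac{\lambda(3)}8\,\mathbb E|D|.\tag{2}$$

### A.2 Outer optimality and reachability

Each construction specifies a target action at every state and an alternative only at certain *test* states. We *complete* it in two steps. First add a source state that pays zero and moves to a uniformly random state, itself included. This changes no other value. Then give every non-test state an alternative that copies its target action with all rewards lowered by $\sigma$. These states have gap $\sigma$ under every unrestricted map.

**Lemma 2 (Regularity).** *Suppose all target rewards are nonnegative. Suppose that at every test the alternative pays a negative reward with probability at least $1/16$, and all gaps under the constant map $e_5$ exceed $-5/16$ at every horizon. Then the completed model is regular.*

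*Proof.* The source has positive mass at every stage, and hence so does every state. The target's outer values equal its inner values under $e_5$. Its outer advantage over an alternative is thus the gap under $e_5$ plus five times the probability that the alternative pays a negative reward. This is positive everywhere.

For another deterministic Markov policy $\pi$, the difference $J(\pi^*)-J(\pi)$ is the expected discounted sum of these advantages over the deviations of $\pi$. An earliest deviation occurs with positive probability, so the difference is positive. □

## B FORMAL PROOF OF THE HORIZON BOUNDS

### B.1 Repeating a block

All values are bounded by $1/(1-\gamma)$, and $|\rho_\lambda(Y)-\rho_{\lambda'}(Y)|\le\|\lambda-\lambda'\|_1\|Y\|_\infty$. Consider time-only maps $\lambda,\lambda'$ with at least $n$ stages remaining from $t$ and $t'$, respectively. Applying these bounds $n$ times gives

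$$\|V_t-V'_{t'}\|_\infty\le\frac1{1-\gamma}\Big(\sum_{k<n}\gamma^k\|\lambda_{t+k}-\lambda'_{t'+k}\|_1+2\gamma^n\Big).\tag{3}$$

*Proof of Theorem 1, part 1.* Put $\zeta=(1-\gamma)^2\varepsilon/8$, and let $n=L/g+O(1)$ be least with $\gamma^n\le\zeta$. For each $k<n$, a grid on the first four coordinates partitions $\Delta^4$ into at most $N_k=\lceil4n\gamma^k/\zeta\rceil^4$ sets of $\ell_1$-diameter at most $2\zeta/(n\gamma^k)$. Put $N=\prod_kN_k$ and $T=N+n$. Then

$$\log N=4\sum_{k<n}\big(L-kg+O(\log L)\big)=2L^2/g+O(L\log L).$$

If $H\ge T$, there are $0\le t<t'\le N$ such that $\lambda_{t+k}$ and $\lambda_{t'+k}$ lie in the same set of the $k$th partition for every $k<n$. By (3), $\|V_t-V_{t'}\|_\infty\le(1-\gamma)\varepsilon/2$.

Let $\Phi$ be the composition of the target's backups over stages $t,\dots,t'-1$. It is a $\gamma$-contraction with $\Phi V_{t'}=V_t$. Hence every iterate $\Phi^jV_{t'}$, and the fixed point of $\Phi$, is within $\varepsilon/2$ of $V_{t'}$.

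Repeat the block $(\lambda_t,\dots,\lambda_{t'-1})$ forever, or place finitely many copies before $(\lambda_{t'},\lambda_{t'+1},\dots)$. In each copy, continuation values differ from the originals by at most $\varepsilon/2$, so gaps differ by at most $\varepsilon$. The first choice gives the periodic map. For finite $H$, the second gives arbitrarily long finite horizons. Deleting initial stages cannot lower the margin, which supplies all other finite horizons. □

### B.2 A cycle with separated windows

From now on $\varepsilon$ is sufficiently small. Set

$$r=\varepsilon L^2,\qquad K=\lfloor(L-3\log L)/g\rfloor.$$

Then $r\le\min\{\gamma^K,1/8\}$ and $\sigma\gamma^2r/(160K)\ge4\varepsilon$.

For $i\le4$, let $B_i$ be Bernoulli with mean $1-\alpha_i$, and let $B_5$ have the law of $B_4$. The *reading* of a functional $\rho$ is $(\rho(B_i))_{i\le5}\in[0,1]^5$. For $i\le4$,

$$\rho_\lambda(B_i)=\sum_{j>i}\lambda(j)\frac{\alpha_j-\alpha_i}{\alpha_j}.$$

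This system is triangular and invertible in $\lambda(2),\dots,\lambda(5)$. The first four coordinates of the readings of spectra with $\lambda(3)\ge1/2$ therefore cover a cube of some absolute side length $h>0$.

**Lemma 3 (Separated cycle).** *For some $P$ of size (1), there are spectra $\nu_i$, $i\in\mathbb Z/P\mathbb Z$, with $\nu_i(3)\ge1/2$, whose readings $c_i$ satisfy*

$$\max_{0\le k\le K-2}\gamma^{k+1}\|c_{i+k}-c_{j+k}\|_\infty>2r\qquad(i\ne j).\tag{4}$$

*Proof.* The symmetric Lovász local lemma states that finitely many events of probability at most $p$, each mutually independent of all but at most $d$ others, can all be avoided if $ep(d+1)\le1$ (Alon & Spencer, 2016, Chapter 5). Put

$$p=\prod_{k=1}^{K-1}\Big(\frac{4r}{h\gamma^k}\Big)^4,\qquad P=\Big\lfloor\frac1{2eK^2p}\Big\rfloor.$$

Then $\log(1/p)=2L^2/g+O(L\log L)$, so $P$ has size (1) and $P>2K$.

Choose the first four coordinates of each $c_i$ independently and uniformly in the cube. Fix $i\ne j$. The edges $\{i+k,j+k\}$, $0\le k\le K-2$, form a forest. Indeed, a cycle would place a coset of a nontrivial subgroup of $\mathbb Z/P\mathbb Z$ inside an arc of $K-1<P/2$ points. Integrating out leaves one at a time shows that (4) fails for this pair with probability at most $p$.

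Each failure event involves at most $2K$ readings, and each reading occurs in at most $KP$ events. Thus $d+1\le2K^2P$, and the local lemma applies. □

### B.3 MDP family and forbidden windows

A *window* is an array $z=(z_{k,i})$ with $0\le k<K$ and $1\le i\le5$. Its norm is $\|z\|=\max_{k,i}\gamma^k|z_{k,i}|$. Given a finite set $\mathcal B\subset[0,1]^{K\times5}$, begin with these states.

| State | Reward | Next state |
|---|---|---|
| $Z$ | $0$ | $Z$ |
| $X_{0,i}$ | $\sigma(1+B_i)$ | $Z$ |
| $X_{k,i}$, $1\le k<K$ | $0$ | $X_{k-1,i}$ |
| $s^0$, for $s=Z$ or $s=X_{k,i}$ | $0$ | $s$ |
| $s^1$, for $s=Z$ or $s=X_{k,i}$ | $6\varepsilon/\gamma$ | $s$ |

Add one test for each $b\in\mathcal B$. Both of its actions draw a slot $U$ and an independent fair coin. If $U$ is *active* and the coin shows heads, the action draws $(k,i)$ uniformly, pays $n_U-\sigma\gamma^{k+2}(1+b_{k,i})$ and selects $s=X_{k,i}$. Otherwise it pays $n_U$ and selects $s=Z$.

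- The target has active slots $7,10$ and moves to $s^0$.
- The alternative has active slots $8,9$, pays $3\varepsilon$ less, and moves to $s^1$.

Complete the model. For an unrestricted map, let $x_{t,i}=\rho_{t,X_{0,i}}(B_i)$ for $t<H$, and $x_{t,i}=-1$ for $t\ge H$. Define the window $z_t=(x_{t+2+k,i})_{k,i}$. Call stage $t$ *full* if $t\le H-K-2$. At any other stage the last row of $z_t$ equals $-1$, so $\|z_t-b\|\ge\gamma^{K-1}\ge r$ for every $b$.

**Lemma 4 (Window test).** *The model is regular, and the gap of test $b$ at stage $t$ has the following properties.*

1. *It is at least $\varepsilon$ if $\|z_t-b\|\ge r$ and the test uses a spectrum with $\lambda(3)\ge1/2$.*
2. *It is below $-\varepsilon$ if $t$ is full and $\|z_t-b\|\le\varepsilon$, under any unrestricted map.*

*Proof.* Translation equivariance gives $V_t(X_{k,i})=\gamma^kV_{t+k}(X_{0,i})$. For a positively homogeneous functional, $V_t(X_{0,i})=\sigma(1+x_{t,i})$. For a functional without positive homogeneity, we take its reading to mean $\rho(\sigma B_i)/\sigma\in[0,1]$, here and below, so the same identity holds.

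Let $D$ be zero with probability $1/2$, and otherwise equal $\sigma\gamma^{k+2}(z_t-b)_{k,i}$ for uniform $(k,i)$. Then $|D|\le2\sigma$, and

$$\|D\|_\infty\le\sigma\|z_t-b\|,\qquad\mathbb E|D|\ge\frac{\sigma\gamma^2}{10K}\|z_t-b\|.$$

Each action evaluates $n_U+D\mathbf 1\{U\text{ active}\}$. The alternative also receives the constant $-3\varepsilon+6\varepsilon\mathbf 1\{t+1<H\}$.

For a spectrum, (2) bounds the gap below by $\lambda(3)\mathbb E|D|/8-3\varepsilon$. In case 1 this is at least $\sigma\gamma^2r/(160K)-3\varepsilon\ge\varepsilon$. In case 2, both lottery scores lie within $\sigma\varepsilon$ of $\rho(n_U)$, so the gap is at most $2\sigma\varepsilon-3\varepsilon<-\varepsilon$.

Finally, target rewards are nonnegative, test gaps under $e_5$ are at least $-3\varepsilon$, and each test's alternative pays $-3\varepsilon$ in slot 1. Lemma 2 gives regularity. □

### B.4 Conclusion of the lower bounds

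*Proof of Theorem 1, parts 2 and 3.* Let $a_j$ be the window $(c_{j+k})_{k<K}$. Choose a domain $\Omega$ and an index set $I$ as follows.

- For part 2, $\Omega=\{z\in[0,1]^{K\times5}:z_{k,4}=z_{k,5}\text{ for all }k\}$ and $I=\{0,\dots,P-2\}$.
- For part 3, $\Omega=[0,1]^{K\times5}$ and $I=\{0,\dots,P-1\}$.

Let $\mathcal F$ consist of the $z\in\Omega$ with $\|z-a_j\|\ge r$ for all $j\in I$. Form $\mathcal B$ by choosing one point of $\mathcal F$ from each grid cube of side $\varepsilon$ that meets $\mathcal F$.

*Witnesses.* The time-only map $\lambda_t=\nu_{t-2}$ has $z_t=a_t$ at full stages. By Lemma 4, its margin is at least $\varepsilon$ for every $H$ in part 3, and for $H\le P+K$ in part 2.

For the state-only witness in part 2, use $e_5$ at $X_{0,4}$ and $e_3$ elsewhere. At full stages the fourth and fifth columns of $z_t$ equal $1/4$ and $0$. Hence $\|z_t-b\|\ge1/8\ge r$ for every $b\in\Omega$, and the margin is at least $\varepsilon$.

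*Obstructions.* Take an unrestricted map with $m_H\ge-\varepsilon$, assumed time-only in part 2. At full stages $z_t\in\Omega$; in part 2 this follows from law invariance. Lemma 4 excludes $z_t\in\mathcal F$. Thus $\|z_t-a_{j(t)}\|<r$ for some $j(t)\in I$, which is unique by (4).

If $t$ and $t+1$ are full, row $k+1$ of $z_t$ is row $k$ of $z_{t+1}$. Therefore

$$\|c_{j(t)+1+k}-c_{j(t+1)+k}\|_\infty<2r\gamma^{-k-1}\qquad(0\le k\le K-2),$$

and (4) gives $j(t+1)\equiv j(t)+1\pmod P$.

In part 2, $H>P+K$ supplies at least $P$ full stages. The index must then visit $P-1\notin I$, a contradiction. In part 3, an eventual period $P'$ gives $z_{t+P'}=z_t$ for large $t$, so $P$ divides $P'$. A stationary map with $H\ge K+3$ has $z_0=z_1$ at two full stages, which is impossible. □

## C FORMAL PROOF OF THE NONCOMPUTABLE THRESHOLD

### C.1 A noncomputable tiling of the quadrant

A Wang tile is a unit square with colored edges, and adjacent tiles must agree on their common edge. Myers (1974) proved that some finite tile set tiles $\mathbb Z^2$ but has no computable tiling.

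Fold the plane onto $\mathbb N^2$. A folded tile at $(i,j)$ holds four original tiles, intended for $(i,j)$, $(-1-i,j)$, $(i,-1-j)$ and $(-1-i,-1-j)$. Neighbors must match in all four layers, with the appropriate reflections. Each folded tile also has a column flag, which vertical neighbors must share, and a row flag, which horizontal neighbors must share. A raised column flag requires the layers to match across the vertical axis. A raised row flag requires the same across the horizontal axis.

Quadrant tilings with both flags raised at the origin exist. Each unfolds to a plane tiling, so none is computable.

Label tiles and colors by integers in $[0,\kappa]$, where $\kappa\ge11$, giving the largest tile labels to tiles with both flags raised. Order cells by $7^i11^j$. By compactness there is a lexicographically greatest quadrant tiling $\tau^*$. It has both flags raised at the origin and is therefore noncomputable.

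Let $v_p(n)$ be the exponent of $p$ in $n$, and let $\delta_p(n)=n/p^{v_p(n)}\bmod p$ be its last nonzero digit. Write $\tau^*_n=\tau^*(v_7(n),v_{11}(n))$.

Our alphabet consists of triples $(d^7,d^{11},\tau)$, where $d^p\in\mathbb F_p^\times$ and $\tau$ is a tile. Let $A$ be its size, and put $\ell=2A+3$ and $\vartheta=\gamma/4$. Fix a rational $\theta$ with $0<\theta<\min\{1/(4\kappa),\vartheta^{11\ell}\}$, and set

$$\beta=\theta^{22},\qquad q^*=\sum_{n\ge1}\beta^n\tau_n^*.$$

Suppose $0<\xi\le\theta$ and the integers $c_n\in[-\kappa,\kappa]$ have first nonzero term $c_N$. Summing the geometric tail shows that

$$\sum_n\xi^nc_n\ \text{ has the sign of }c_N\text{ and absolute value in }[\xi^N/2,\ 2\kappa\xi^N].\tag{5}$$

By (5), approximations of $q^*$ determine the digits $\tau^*_n$ effectively. Hence $q^*\in(0,1)$ is noncomputable.

### C.2 Inequalities that force the tiling

Consider a word $(d^7_t,d^{11}_t,\tau_t)_{t\ge1}$. For $p\in\{7,11\}$ and $a=d^p_t$, let $I_a=\{1,\dots,p-1\}\setminus\{p-a\}$. Division of digits is in $\mathbb F_p$. A *comparison at $t$* is a sum

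$$\sum_{n\ge1}\theta^n\Big[h\big(d^p_{t+mn}/m\big)-h\big(d^p_{t+m'n}/m'\big)\Big],$$

where $m\ne m'$ lie in $I_a$ and $h:\mathbb F_p^\times\to\{1,\dots,p-1\}$ is a bijection with $h((a+m)/m)>h((a+m')/m')$. These two arguments are distinct and nonzero, so such $h$ exist. Let $G_t$ be the sum of all comparisons at $t$, for both primes. Define

$$E_t=\sum_{n\ge1}\beta^n[\operatorname{east}(\tau_{t+n})-\operatorname{west}(\tau_{t+7n})],$$

$$E'_t=\sum_{n\ge1}\beta^n[\operatorname{north}(\tau_{t+n})-\operatorname{south}(\tau_{t+11n})],\qquad S_t=\sum_{n\ge1}\beta^n\tau_{t+n}.$$

The *rules* require, for every $t$, that

$$\text{each comparison at }t\text{ is}\ge0,\qquad G_t\pm E_t\ge0,\qquad G_t\pm E'_t\ge0,\qquad G_t+S_t-q\ge0.\tag{6}$$

**Lemma 5 (Strict witness).** *For $q\le q^*$, the word $(\delta_7(t),\delta_{11}(t),\tau^*_t)$ satisfies all rules strictly.*

*Proof.* Let $k=v_p(t)$ and $a=\delta_p(t)$. For $n<p^k$ we have $\delta_p(t+mn)=m\delta_p(n)$, so the corresponding comparison terms vanish. At $n=p^k$ we have $\delta_p(t+mn)=a+m$, so the term is positive. By (5), every comparison is positive and $G_t\ge\theta^N/2$, where $N=\min\{7^{v_7(t)},11^{v_{11}(t)}\}$.

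For $1\le n<N$, the integers $t+n$ and $n$ have the same valuations at both primes, so $\tau^*_{t+n}=\tau^*_n$. The series $E_t$, $E'_t$ and $S_t-q^*$ therefore have no nonzero term with $11n<N$. Each has absolute value at most $2\kappa\beta^{N/11}=2\kappa\theta^{2N}<\theta^N/2$. □

**Lemma 6 (Forced counter).** *Suppose all comparisons are nonnegative. For each $p\in\{7,11\}$ and $k\ge0$, there is a residue class modulo $p^k$ whose members $t\ge1$ satisfy $d^p_{t+n}=\delta_p(n)$ for every $n\ge1$ with $v_p(n)<k$.*

*Proof.* The case $k=0$ is vacuous. Assume the claim for $k$, let $t_0$ be the least positive member of the class, and put $y_s=d^p_{t_0+sp^k}$ for $s\ge0$.

Fix $s$ and write $a=y_s$. In a base-$p$ comparison at $t_0+sp^k$, all terms with $n<p^k$ vanish. By (5),

$$h(y_{s+m}/m)\ge h(y_{s+m'}/m')$$

for every permitted $m,m',h$. If these two ratios differ, they must equal $(a+m)/m$ and $(a+m')/m'$, respectively. Otherwise a permitted $h$ would order them the wrong way, since two strict order relations are incompatible only when one reverses the other. Thus one of the following holds:

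- **(i)** There is $c\ne0$ with $y_{s+m}=cm$ for all $m\in I_a$.
- **(ii)** $y_{s+m}=a+m$ for all $m\in I_a$.

In either case, $y$ agrees on $s+I_{y_s}$ with a nonconstant affine function $f_s:\mathbb Z\to\mathbb F_p$. In case (i), $f_s(s)=0$. In case (ii), $f_s$ has slope one and $f_s(s)=y_s$.

The sets $s+I_{y_s}$ and $s+1+I_{y_{s+1}}$ share at least $p-4\ge3$ points, distinct modulo $p$. Hence all $f_s$ equal one function $f$. Wherever $f(s)\ne0$, case (ii) holds. So $f$ has slope one, and $y_s=f(s)$ at all such $s$.

Choose $s_0$ with $f(s_0)=0$. If $t\equiv t_0+s_0p^k\pmod{p^{k+1}}$ and $p\nmid j$, then $d^p_{t+jp^k}=j=\delta_p(jp^k)$ in $\mathbb F_p$. Together with the induction hypothesis, this proves the claim for $k+1$. □

**Lemma 7 (Obstruction).** *A word satisfying (6) is not eventually periodic, and can exist only if $q\le q^*$.*

*Proof.* Suppose the word has eventual period $N$. Apply Lemma 6 with $p=7$, $k>v_7(N)$ and $t$ large. It gives $d^7_{t+N}=\delta_7(N)\ne2\delta_7(N)=d^7_{t+2N}$, a contradiction.

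By the Chinese remainder theorem, choose $t_k$ in the classes of Lemma 6 modulo both $7^k$ and $11^k$. Comparison terms with $n<7^k$ vanish there, so $G_{t_k}\to0$. Along a subsequence, $\tau_{t_k+n}$ stabilizes to some $\tau'_n$ for every $n$. The rules force $E_{t_k},E'_{t_k}\to0$. By (5), every term of the limiting series is zero. Hence $(i,j)\mapsto\tau'_{m7^i11^j}$ is a quadrant tiling for each $m$ coprime to 77.

The last rule gives $q\le\sum_n\beta^n\tau'_n$. If the sequences $(\tau'_n)$ and $(\tau^*_n)$ differ, let $n=m7^i11^j$ be the first difference, with $m$ coprime to 77. The tiling indexed by $m$ agrees with $\tau^*$ on all cells before $(i,j)$, so maximality gives $\tau'_n<\tau^*_n$. By (5), the sum is at most $q^*$ in all cases. □

### C.3 Reduction to two symbols

**Lemma 8 (Binary inequalities).** *There are finitely many affine forms $F(x_0,x_1,\dots)$ with the following properties.*

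1. *Each is a finite rational combination of $1$, $q$ and series $\sum_{n\ge0}\xi^nx_{k+jn}$, where $k\ge0$, $j\ge1$ and $\xi\in[0,\vartheta^j]$ is rational (with $0^0=1$).*
2. *One binary sequence $x^*$ makes every form positive on every suffix, for all $q\in[0,q^*]$.*
3. *If a binary sequence makes every form nonnegative on every suffix, then it is not eventually periodic and $q\le q^*$.*

*Proof.* Number the letters $1,\dots,A$. Encode letter $a$ by the block with positions $0,\dots,\ell-1$ and ones exactly at $0$, $1$ and $2a+1$. In a concatenation of codewords, $11$ occurs only at block starts. For a finite binary word $v$, define the affine form

$$\operatorname{Ham}_v(x)=\sum_{j:v_j=0}x_j+\sum_{j:v_j=1}(1-x_j).$$

Include $\operatorname{Ham}_v-1/2$ for each $v$ of length $2\ell$ that occurs in no concatenation of codewords. Every allowed window contains $11$, and an allowed window starting with $11$ consists of two codewords. These forms therefore force some suffix to be a concatenation of codewords.

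Given the letter $a$ at position $t$, the left side of each rule in (6) is a constant plus finitely many series $\sum_{n\ge1}\xi^nf(\text{letter at }t+mn)$, with $m\le11$ and $\xi\in\{\theta,\beta\}$. Replace each value of $f$ by $\sum_{a'}f(a')x_{\ell mn+2a'+1}$. Include the resulting expression plus $C_0\operatorname{Ham}_{\operatorname{code}(a)}$, where the integer $C_0$ exceeds the expression's absolute value for all binary $x$ and $q\in[0,1]$.

On a concatenation starting with the codeword of $a$, this form equals the rule's left side. On a binary sequence that does not start with that codeword, it is positive. Property 1 holds because $\theta\le\vartheta^{11\ell}$. Properties 2 and 3 follow from Lemmas 5 and 7. □

By property 1, there is an integer $C$ such that the coefficient of $x_n$ in every form has absolute value at most $C\vartheta^n$.

### C.4 MDP family and realizable signals

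Each action draws a slot $U$, then a pair $(e,s')$ from a law depending on the slot. It pays $n_U+e$ and moves to $s'$. The *default* pair is $(0,Z)$, and two states $Z,Z'$ use the default in every slot.

Put $W_t(s)=V_t(s)-V_t(Z)$, and let $D_j$ have the law of $e+\gamma W_{t+1}(s')$ in slot $j$. When $s$ and $Z$ use the same spectrum $\lambda$ at a stage $t<H$, Lemma 1 gives

$$W_t(s)=\sum_jw_j\,\mathbb ED_j-\frac{\lambda(3)}8\,\mathbb E|D_8|.\tag{7}$$

Each slot state below has $|D_j|\le\sigma$, and hence $|W_t|\le\sigma$. This follows by backward induction, and by a limit for $H=\infty$. The requirement of Lemma 1 on slots 8 and 9 holds by construction.

For a time-only map, set $\chi_t=\mathbf 1\{t<H\}$ and $x_t=2\lambda_t(5)\chi_t\in[0,2]$. A *signal* is a sequence expressible as $\sum_sc_sW_t(s)$ after adding finitely many states, with rational coefficients independent of $q$, $H$ and the time-only map.

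**Lemma 9 (Signals).** *The sequences $\chi_t$, $q\chi_t$, $x_t$, $\lambda_t(3)\chi_t$ and*

$$\psi_t=\lambda_t(3)\operatorname{dist}(x_{t+1},\{0,1\})\,\chi_t$$

*are signals. If $y$ is a signal, so is $\sum_{n\ge0}\xi^ny_{t+1+jn}$ for $j\ge1$ and rational $\xi\in[0,\vartheta^j]$.*

*Proof.* Unspecified slots use the default. Using $(\sigma c,Z)$ on $\mathcal J$ gives $W_t=\sigma c\chi_t/2$. Take $c=1$ and $c=q$; the latter is the only state whose data depend on $q$. A state $X$ using $(\sigma,Z)$ in slot 16 has $W_t(X)=\sigma x_t/32$.

For $b\in\{0,1/2,1\}$, take the equal mixture of $(-\gamma\sigma b/32,X)$ and the default. Use it in slots $7,10$ at one state and in slots $8,9$ at another. By (2), their values differ by $\gamma\sigma\lambda_t(3)|x_{t+1}-b|\chi_t/512$. Using $(\sigma,Z)$ in the mixture instead gives $\sigma\lambda_t(3)\chi_t/16$. The claim for $\psi$ follows from

$$\operatorname{dist}(x,\{0,1\})=|x|-|x-\tfrac12|+|x-1|-\tfrac12.$$

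Given $a_s\ge0$ with $\sum_sa_s\le\gamma/2$, the *linear action* with these coefficients uses $(0,s)$ with probability $2a_s/\gamma$ on $\mathcal J$, and the default otherwise. By (7), it gives $W_t=\sum_sa_sW_{t+1}(s)$.

For a state $s$, add states $u_0,\dots,u_{j-1}$, with $u_j=u_0$, whose linear actions give

$$W_t(u_0)=\vartheta W_{t+1}(s)+\xi\vartheta^{1-j}W_{t+1}(u_1),\qquad W_t(u_i)=\vartheta W_{t+1}(u_{i+1})\quad(1\le i<j).$$

The coefficients sum to at most $2\vartheta=\gamma/2$. Iteration yields $W_t(u_0)=\vartheta\sum_n\xi^nW_{t+1+jn}(s)$, and linearity finishes the proof. □

The case $\xi=0$ shifts a signal by one stage. Also,

$$\vartheta^{H-t}\chi_t=\chi_t-(1-\vartheta)\sum_{n\ge0}\vartheta^n\chi_{t+n},$$

where $\vartheta^\infty=0$. Hence $y^0_t=(\lambda_t(3)-1/4)\chi_t$ is a signal, as is

$$y^F_t=\Big[F(x_{t+1},x_{t+2},\dots)-4C\sum_{n\ge0}\vartheta^n\psi_{t+n}+\frac{C\vartheta^{H-t-1}}{1-\vartheta}\Big]\chi_t\tag{8}$$

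for each form $F$ of Lemma 8. The second term pays for rounding, and the third compensates for truncation.

Add one test for each of these finitely many signals $y$. For a sufficiently small common rational $\delta\in(0,\sigma]$, write

$$\delta(y_t-\chi_t)=\sum_s(a_s-a'_s)W_t(s),\qquad a_s,a'_s\ge0,\qquad\sum_s(a_s+a'_s)\le\gamma/8.$$

The target is the linear action with coefficients $a$. The alternative is the linear action with coefficients $a'$ and an additional coefficient $\gamma/4$ on $Z'$, with all rewards lowered by $\delta$. Whenever the test and $Z$ use the same spectrum, its gap is

$$\delta+\sum_s(a_s-a'_s)W_{t+1}(s)-\frac\gamma4W_{t+1}(Z').\tag{9}$$

Under a time-only map $W_t(Z')=0$. The gap is then $\delta y_{t+1}$ for $t+1<H$, and $\delta$ at the last stage.

Let $M_q$ be the completed model. Its rewards lie in $[-1,1]$, and its target rewards are nonnegative. Each test's alternative pays $-\delta$ in slot 1, and (9) is at least $-\gamma\sigma/8$ under $e_5$. By Lemma 2, $M_q$ is regular.

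### C.5 Conclusion of the threshold proof

*Proof of Theorem 2.* Non-test states always have gap $\sigma\ge\delta$, so only tests matter.

*State-only witness.* Use $(e_1+11e_3)/12$ at $Z'$ and $e_3$ elsewhere. Since $C_{1/2}(n_U)-C_{1/8}(n_U)=3/16$, we have $W_t(Z')=-\sigma\chi_t$. For $t+1<H$, (9) is at least $\delta-\gamma\sigma/8+\gamma\sigma/4\ge\delta$. At the last stage it equals $\delta$. This proves part 1.

*Time-only witness.* Let $q\le q^*$. Use $e_3$ when $x^*_t=0$ and $(e_3+e_5)/2$ when $x^*_t=1$. For $t<H$ we then have $x_t=x^*_t$, $y^0_t\ge1/4$ and $\psi_t=0$. Replacing $x^*$ by zero from stage $H$ onward changes $F(x^*_{t+1},\dots)$ by at most $C\vartheta^{H-t-1}/(1-\vartheta)$. Thus $y^F_t\ge F(x^*_{t+1},\dots)>0$, and all gaps are positive.

*Infinite-horizon obstruction.* Suppose a time-only map implements the target at $H=\infty$. Then $\lambda_t(3)\ge1/4$ and $y^F_t\ge0$ for all $t\ge1$. Let $\hat x_t$ be the point of $\{0,1\}$ nearest to $x_t$, with ties resolved to zero. For $t\ge1$ we have $|\hat x_{t+1}-x_{t+1}|\le4\psi_t$, so

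$$F(\hat x_{t+1},\hat x_{t+2},\dots)\ge F(x_{t+1},x_{t+2},\dots)-4C\sum_{n\ge0}\vartheta^n\psi_{t+n}=y^F_t\ge0.$$

By Lemma 8, $q\le q^*$ and $\hat x$ is not eventually periodic. The map is therefore not eventually periodic either. This completes part 2.

*Finite-horizon obstruction.* Let $q>q^*$, and suppose part 3 fails. Then there are horizons $H_k\to\infty$ and time-only maps with $m_{H_k}\ge-1/k$. By compactness of $\Delta^4$, a subsequence converges at every stage to an infinite schedule. By (3), the values converge at each fixed stage, and hence so do the gaps. The limit schedule implements the target at $H=\infty$, which forces $q\le q^*$. This contradiction proves part 3. □
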